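\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\KK}{\mathcal K}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\reli}{ri}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Prox}{Prox}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Typical Convex Sets, Averages of Projections,\\
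and Linearly Independent Ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke, Moffat and Wang proved that, in Euclidean space, an average of
projections onto convex sets has a nearly convex range, which is nearly
equal to the average of the sets. We show how small this range can be.
Our main result concerns separable infinite-dimensional Hilbert space: for
a Baire-typical family of three or more compact convex sets, every average
of the projections with strictly positive weights has a \emph{linearly
independent} range, although this range is dense in the average of the
sets. For a typical pair, the range contains three collinear points but no
segment. In finite dimension at least two, the range for a typical family
of three or more sets misses the whole boundary of the average, which
never happens for two compact convex sets. We also show that every
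separable infinite-dimensional closed convex set has a dense affinely
independent subset that is the range of a proximal mapping.
\end{abstract}

\section{Overview}

The standing assumptions are that
\begin{equation}
\text{$X$ is a separable real Hilbert space of dimension at least $2$}
\end{equation}
and that $I=\{1,\dots,m\}$. By \emph{weights} we mean strictly positive
numbers $(\lambda_i)_{i\in I}$ with sum $1$. Given weights and nonempty
compact convex sets $(C_i)_{i\in I}$ in $X$ with projections $P_i$, we write
\begin{equation}\label{e:T}
T=\sum_{i\in I}\lambda_iP_i\quad\text{and}\quad C=\sum_{i\in I}\lambda_iC_i .
\end{equation}

When $\dim X<\infty$, Bauschke, Moffat and Wang \cite{BMW} showed that
$\ran T$ can miss only relative boundary points of $C$. We ask whether this
conclusion can be sharpened, and whether any convex part of $\ran T$
survives in infinite dimension. For a family $(C_i)_{i\in I}$ that is
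typical in the sense of Baire category, and for all weights, $\ran T$
behaves as follows.
\begin{center}
\begin{tabular}{l|l|l}
 & $m=2$ & $m\ge3$\\ \hline
$\dim X<\infty$ & meets the boundary of $C$ & equals $\inte C$\\
$\dim X=\infty$ & has three collinear points, no segment & is linearly independent
\end{tabular}
\end{center}
The last entry is the main result (Theorem~\ref{t:main}).

Section~\ref{s:near} recalls what is known and treats general firmly
nonexpansive mappings. Typical convex sets are the subject of
Section~\ref{s:typ}. The two rows of the table are proved in
Sections~\ref{s:fin} and~\ref{s:inf}. Unexplained notation follows
\cite{BC}. Segments are always nondegenerate, and collinear points are
understood to be distinct.

\section{Near Convexity and Firmly Nonexpansive Mappings}\label{s:near}

A set $A$ is \emph{nearly convex} if $D\subseteq A\subseteq\overline D$ for
some convex set $D$. Such a set contains a segment as soon as it has two
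points.

\begin{fact}[Minty; Bauschke--Moffat--Wang]\label{f:BMW}
{\rm(See \cite{Minty} and \cite[Corollary~4.3 and Example~4.6]{BMW}.)}
In a finite-dimensional Hilbert space, every firmly nonexpansive mapping has
a nearly convex range, and $\reli C\subseteq\ran T\subseteq C$ in the
setting of \eqref{e:T}.
\end{fact}

Near equality of the range of an average and the average of the ranges
persists in Hilbert space, with relative interiors taken in closed affine
hulls. This rests on work of Br\'ezis and Haraux \cite{BH} and of Pennanen
\cite{Pen}. We need only the part about closures.

\begin{fact}\label{f:dense}
{\rm(See \cite[Theorem~2.11]{BBMW}, applied to normal cone operators.)}
In the setting of \eqref{e:T}, $\overline{\ran T}=C$.
\end{fact}

\begin{remark}\label{r:length}
Approximate forms of convexity also persist; see Rockafellar \cite{Rock}.
For instance, let $R\colon X\to X$ be firmly nonexpansive, set
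$A=R^{-1}-\Id$, and let $a,b\in\ran R=\dom A$. Take $a^*\in Aa$, $b^*\in Ab$
and $t>0$. The resolvent of $tA$ maps $[a+ta^*,b+tb^*]$ to a path in $\ran R$
from $a$ to $b$ of length at most $\|a-b\|+t\|a^*-b^*\|$. Thus, in all the
ranges constructed below, any two points are joined by paths whose lengths
are arbitrarily close to their distance.
\end{remark}

Many nonconvex ranges in Euclidean space are exhibited by Moffat, Moursi and
Wang \cite{MMW}; these are necessarily nearly convex. The closest precedent
we know for the next result concerns nonreflexive Banach spaces, where the
range of the duality mapping can have very little linear structure; see Read
\cite{Read}, Rmoutil \cite{Rm}, Kadets, L\'opez, Mart\'{\i}n and Werner
\cite{KLMW}, and Mart\'{\i}n \cite{Mar}. The device of putting rapidly
decreasing weights on a dense sequence comes from that work.

\begin{theorem}[the scope of Minty's theorem]\label{t:prox}
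Let $K$ be a nonempty closed convex subset of $X$.
\begin{enumerate}
\item If $K$ is finite-dimensional, then every firmly nonexpansive
$R\colon X\to X$ with $\overline{\ran R}=K$ has a nearly convex range.
\item If $K$ is infinite-dimensional, then there is a proper lower
semicontinuous convex function $f$ such that $\ran\Prox_f=\dom\partial f$ is
an affinely independent dense subset of $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Let $E=\spa K$. Then
$\|Rx-RP_Ex\|^2\le\scal{x-P_Ex}{Rx-RP_Ex}=0$ for every $x$. Hence
$\ran R=R(E)$, and Fact~\ref{f:BMW} applies in $E$.

(ii): Every nonempty relatively open subset of $K$ has the same affine hull
as $K$. We can therefore choose an affinely independent sequence
$(a_n)_{n\ge1}$ that is dense in $K$. Set $b_n=(a_n,1)\in X\times\RR$, and
let $d_n>0$ be the distance from $b_n$ to $\spa\{b_l\mid l<n\}$. Choose
$w_n>0$ recursively so that
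\begin{equation}\label{e:w}
w_ne^{\|a_n\|^2}\|b_n\|\le2^{-n}\min\{1,w_1d_1,\dots,w_{n-1}d_{n-1}\}.
\end{equation}
Since $\scal ax\le\|a\|^2+\|x\|^2/4$, the series
$Z(x)=\sum_nw_ne^{\scal{a_n}x}$ and its termwise gradient converge uniformly
on bounded sets. The function $\psi=\log Z$ is convex by H\"older's
inequality, and
\begin{equation}\label{e:grad}
\nabla\psi(x)=\frac1{Z(x)}\sum_nw_ne^{\scal{a_n}x}a_n\in K.
\end{equation}
Let $f=\psi^*$, so that $\dom\partial f=\ran\nabla\psi\subseteq K$. We have
$f(a_n)\le-\log w_n$, and $\dom\partial f$ is dense in $\dom f$. Hence
$\dom\partial f$ is dense in $K$.

Suppose that $\nabla\psi(x_1),\dots,\nabla\psi(x_r)$ are distinct and that
$\sum_j\alpha_j(\nabla\psi(x_j),1)=0$. Put
$g(a)=\sum_j\alpha_je^{\scal a{x_j}}/Z(x_j)$. Then $\sum_nw_ng(a_n)b_n=0$,
and $|g(a)|\le Me^{\|a\|^2}$ for some constant $M$. By \eqref{e:w},
\[
w_n|g(a_n)|d_n\le\sum_{l>n}w_l|g(a_l)|\,\|b_l\|\le M2^{-n}w_nd_n .
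\]
Thus $g(a_n)\to0$. Every point of $K$ is a cluster point of $(a_n)$, so
$g=0$ on $K$.

By \eqref{e:grad}, no difference $x_j-x_l$ with $j\ne l$ is orthogonal to
$K-K$. A convex set covered by finitely many hyperplanes lies in one of
them. Hence there are $p,q\in K$ for which the numbers $\scal{q-p}{x_j}$ are
distinct. Now $t\mapsto g(p+t(q-p))$ is a linear combination of exponentials
with distinct exponents, and it vanishes on $[0,1]$. Therefore every
$\alpha_j$ is zero.
\end{proof}

The mapping in (ii) was designed for the purpose. The rest of the paper
shows that the same collapse is produced by merely averaging projections,
each of which has a compact convex range.

\section{Typical Compact Convex Sets}\label{s:typ}

Let $\KK$ be the space of nonempty compact convex subsets of $X$. It is
complete in the Hausdorff metric $d_H$. A property holds for a
\emph{typical} member of $\KK^m$ if it holds on a dense $G_\delta$ subset.
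We shall use that if $D_n\to D$ in $\KK$, then $D\cup\bigcup_nD_n$ is compact.

\begin{definition}
A set $D\in\KK$ is \emph{smooth} if, for every $c\in D$, the normal cone
$N_D(c)$ is $\{0\}$ or a ray. It is \emph{rotund} if, for every $u\ne0$, the
function $\scal u\cdot$ has exactly one maximizer on $D$.
\end{definition}

Results of the following kind go back to Klee \cite{Klee}; for finite
dimension see also \cite[Section~2.7]{Sch}. We prove the form that we need.

\begin{lemma}\label{l:klee}
A typical member of $\KK$ is smooth and rotund.
\end{lemma}

\begin{proof}
Let $E_1\subseteq E_2\subseteq\cdots$ be subspaces of finite dimension at
least $2$ with dense union, and let $Q_k$ be the projection onto $E_k$. Let
$\mathcal A_k$ consist of those $D\in\KK$ for which one of the following
exists:
\begin{itemize}
\item points $c,c'\in D$ and a vector $u\in N_D(c)\cap N_D(c')$ with
$\|u\|\le1$, $\|Q_ku\|\ge1/k$ and $\|c-c'\|\ge1/k$;
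\item a point $c\in D$ and vectors $u,v\in N_D(c)$ of norm at most $1$ such
that the Gram determinant of $Q_ku,Q_kv$ is at least $1/k$.
\end{itemize}
The set $\mathcal A_k$ is closed. Indeed, along a convergent sequence of sets
we may assume that the points converge strongly and the vectors weakly, and
all conditions pass to the limit.

Any $D\in\KK$ is close to $Q_lD$ for large $l\ge k$, and $Q_lD$ is close to a
convex body $D'$ that is smooth and rotund in $E_l$. Since $u\in N_{D'}(c)$
implies $Q_lu\in N_{D'}(c)$, and $Q_k=Q_kQ_l$, we have
$D'\notin\mathcal A_k$. Thus $\mathcal A_k$ is nowhere dense.

A set $D$ outside $\bigcup_k\mathcal A_k$ is rotund, and none of its normal
cones contains two linearly independent vectors. If $N_D(c)$ were a line,
rotundity would give $D=\{c\}$ and hence $N_D(c)=X$, which is impossible. So
$D$ is smooth.
\end{proof}

\begin{definition}[general position]\label{d:gp}
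A family $(C_i)_{i\in I}\in\KK^m$ is \emph{in general position} if it has the
following three properties.
\begin{enumerate}
\item Every $C_i$ is smooth and rotund.
\item The sum of the (not necessarily closed) subspaces $Y_i=\spa C_i$ is
direct, and $0\notin\aff C_i$ for every $i\in I$.
\item If $e_1,\dots,e_r$ are distinct points, each an extreme point of some
$C_i$, and $y_1,\dots,y_s\in\bigcup_iC_i$, then for all real coefficients
\begin{equation}\label{e:tv}
\sum_l\beta_le_l=\sum_k\gamma_ky_k\quad\Rightarrow\quad
\sum_l|\beta_l|\le\sum_k|\gamma_k|.
\end{equation}
\end{enumerate}
\end{definition}

Property (iii) says that the extreme points behave like the vertices of a
simplex. In infinite dimension this is compatible with (i). The proof uses
approximation by finite-dimensional simplices, as does Poulsen's construction
of a simplex with dense extreme points \cite{Pou}.

\begin{fact}[Bauer]\label{f:bauer}
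{\rm(See \cite[Proposition~1.4]{Phelps}.)}
If $e$ is an extreme point of $D\in\KK$, then the point mass $\delta_e$ is the
only Borel probability measure on $D$ with barycenter $e$.
\end{fact}

\begin{proposition}\label{p:gp}
If $\dim X=\infty$, then a typical member of $\KK^m$ is in general position.
\end{proposition}

\begin{proof}
Property (i) is typical by Lemma~\ref{l:klee}. Consider families
$\Delta=(\Delta_i)_{i\in I}=(\conv V_i)_{i\in I}$, where the $V_i$ are finite
and pairwise disjoint and $V=\bigcup_iV_i$ is linearly independent. These
families are dense in $\KK^m$: approximate by polytopes, and move each vertex
slightly out of the span of the preceding ones. For each $\Delta$, fix a
bounded linear operator $\Phi_\Delta\colon X\to\ell^1(V)$ with
$\Phi_\Delta v=\delta_v$ for $v\in V$. The sets
\[
\mathcal U_n=\bigcup_\Delta\Big\{(C_i)_{i\in I}\ \Big|\
\max_{i\in I}d_H(C_i,\Delta_i)<\frac1{n(1+\|\Phi_\Delta\|)}\Big\}
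\]
are open and dense. We show that every family in $\bigcap_n\mathcal U_n$ has
properties (ii) and (iii).

Let $\Delta^n$ witness membership in $\mathcal U_n$, with vertex sets $V_i^n$
and operator $\Phi_n$. The union $L$ of all $C_i$ and all $\Delta_i^n$ is
compact. We view the values of $\Phi_n$ as measures on $L$, with the total
variation norm. For $y\in C_i$, let $y^n$ be its projection onto
$\Delta_i^n$, and set $\mu_i^n(y)=\Phi_ny^n$. This is a probability measure
on $V_i^n$ with barycenter $y^n$, and
\begin{equation}\label{e:mu}
\|y-y^n\|\le1/n,\qquad\|\Phi_ny-\mu_i^n(y)\|\le1/n .
\end{equation}

(ii): Suppose that a finite sum $\sum_i\sum_k\gamma_{ik}y_{ik}$ vanishes,
where $y_{ik}\in C_i$. For fixed $n$, the measures
$\nu_i^n=\sum_k\gamma_{ik}\mu_i^n(y_{ik})$ have disjoint supports. By
\eqref{e:mu}, $\|\sum_i\nu_i^n\|\to0$. Hence $\|\nu_i^n\|\to0$ for each $i$.
Integrating the identity map and the constant $1$ gives
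$\sum_k\gamma_{ik}y_{ik}=0$ and $\sum_k\gamma_{ik}=0$. These two equations
yield the two assertions in (ii). In particular the $C_i$ are pairwise
disjoint, so we may drop the index $i$ from $\mu_i^n$.

(iii): Let $e$ be an extreme point of $C_i$. Every weak* cluster point of
$(\mu^n(e))_n$ is a probability measure carried by $C_i$ with barycenter $e$.
By Fact~\ref{f:bauer}, $\mu^n(e)\to\delta_e$ weak*. Now assume the equation
in \eqref{e:tv}. Weak* lower semicontinuity of the norm and \eqref{e:mu} give
\[
\sum_l|\beta_l|\le\liminf_n\Big\|\sum_l\beta_l\mu^n(e_l)\Big\|
=\liminf_n\Big\|\sum_k\gamma_k\mu^n(y_k)\Big\|\le\sum_k|\gamma_k|.\qedhere
\]
\end{proof}

\section{Averaged Projections in Euclidean Space}\label{s:fin}

In this section $n=\dim X$ is finite, $\Sph$ is the unit sphere, and
$\sigma_i$ is the support function of $C_i$. Recall that
$c\in\partial\sigma_i(u)$ if and only if $c\in C_i$ and $u\in N_{C_i}(c)$.
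By Fact~\ref{f:BMW}, only the boundary $\bd C$ is in question.

\begin{definition}[common normal]
A \emph{common normal} of $(C_i)_{i\in I}$ consists of a direction
$u\in\Sph$ and points $c_i\in\partial\sigma_i(u)$ such that
$c_i-c_j\in\RR u$ for all $i,j\in I$.
\end{definition}

\begin{lemma}\label{l:normal}
Every common normal yields a point $\sum_i\lambda_ic_i\in\ran T\cap\bd C$.
Conversely, if all $C_i$ are smooth, $x\in X$ and $u\in\Sph\cap N_C(Tx)$,
then $u$ and $(P_ix)_{i\in I}$ form a common normal.
\end{lemma}

\begin{proof}
Given a common normal, we have $P_i(c_1+tu)=c_i$ for all $i$ when $t$ is
large, and $u$ is normal to $C$ at $\sum_i\lambda_ic_i$. Conversely, if
$u\in N_C(Tx)$, then $u\in N_{C_i}(P_ix)$ for every $i$. Smoothness then
gives $x-P_ix\in\RR_+u$.
\end{proof}

Bauschke, Bui and Wang \cite{BBW} determined when $T$ is itself a projection.
Item (iii) below concerns the weaker requirement $\ran T=C$.

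\begin{theorem}[the attained part of the boundary]\label{t:fin}
Suppose that $2\le\dim X<\infty$.
\begin{enumerate}
\item If $m\ge3$, then a typical family satisfies $\ran T=\inte C$ for all
weights.
\item If $m=2$, then $\ran T\cap\bd C\ne\varnothing$ for every family in
$\KK^2$ and all weights.
\item If all $C_i$ are smooth, then $\ran T\cap\bd C$ is closed. In this case
$\ran T=C$ if and only if every $\sigma_i-\sigma_j$ is constant on $\Sph$,
that is, the $C_i$ are parallel bodies.
\item Let $m\ge3$, fix weights, and let $F\subseteq\Sph$ be closed. Then there
are smooth $C_i$ such that $C$ is the closed unit ball and
$\ran T=(\inte C)\cup F$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): The families with a common normal form a closed set. By
Fact~\ref{f:BMW} and Lemmas~\ref{l:klee} and~\ref{l:normal}, it suffices to
show that its complement is dense. After a small perturbation, the $\sigma_i$
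are $C^\infty$ off the origin \cite[Section~3.4]{Sch}. If $C_1$, $C_2+a$ and
$C_3+b$ have a common normal, then
\[
(a,b)=\big(\nabla\sigma_1(u)-\nabla\sigma_2(u)+su,\
\nabla\sigma_1(u)-\nabla\sigma_3(u)+tu\big)
\]
for some $(u,s,t)\in\Sph\times\RR^2$. Since $n+1<2n$, these pairs form a null
set in $X\times X$. Hence arbitrarily small translations remove all common
normals.

(ii): Let $\sigma_1-\sigma_2$ attain its maximum $r$ over $\Sph$ at $u$, and
take $c_1\in\partial\sigma_1(u)$. Then
$\sigma_2\ge\scal{c_1}\cdot-r\|\cdot\|$, with equality at $u$. The right side
is differentiable at $u$, so its gradient $c_1-ru$ lies in
$\partial\sigma_2(u)$. This gives a common normal, and Lemma~\ref{l:normal}
applies.

(iii): The common normals form a compact set, so Lemma~\ref{l:normal} gives
the first claim. If $\ran T=C$, then the same lemma shows that every
$u\in\Sph$ is the direction of a common normal. The spherical gradient of the
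Lipschitz function $\sigma_i-\sigma_j$ therefore vanishes almost everywhere,
and the function is constant on $\Sph$.

Conversely, suppose that $\sigma_i=\sigma_1+r_i\|\cdot\|$. Then
$\partial\sigma_i(u)=\partial\sigma_1(u)+r_iu$ for $u\in\Sph$. A boundary
point of $C$ with unit normal $u$ thus equals $\sum_i\lambda_i(c+r_iu)$ for
some $c\in\partial\sigma_1(u)$, so it comes from a common normal.

(iv): Take a $C^\infty$ function $\rho\ge0$ on $\Sph$ with zero set $F$, and
fix $a\in\Sph$. Choose $b\in X$ so that $f_1=\rho e^{\scal b\cdot}$ has no
critical point in $\{a,-a\}\smallsetminus F$. This excludes at most two values
of the component of $b$ orthogonal to $a$. Set $f_2=f_1e^{\scal a\cdot}$, and
$f_i=0$ for $i\ge3$. Every point of $F$ is critical for $f_1$ and $f_2$. A
common critical point outside $F$ would be critical for $\scal a\cdot$, hence
equal to $\pm a$, which has been excluded.

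Put $h_i=1+\varepsilon(f_i-\sum_j\lambda_jf_j)$. For small $\varepsilon>0$,
the positively homogeneous extension $\sigma_i$ of $h_i$ has a Hessian that is
positive definite on $u^\perp$ at each $u\in\Sph$. It is therefore the support
function of a smooth convex body $C_i$ \cite[Section~2.5]{Sch}. Since
$\sum_i\lambda_ih_i=1$, the set $C$ is the unit ball. A vector $u\in\Sph$ is
the direction of a common normal exactly when the spherical gradients of all
$h_i$ agree at $u$, that is, when $u\in F$. The corresponding point of $\bd C$
is $u$. Lemma~\ref{l:normal} and Fact~\ref{f:BMW} finish the proof.
\end{proof}

\section{Averaged Projections in Infinite Dimension}\label{s:inf}

From now on $\dim X=\infty$. For a family in general position, the following
are immediate from Definition~\ref{d:gp}.
\begin{itemize}
\item The sets $C_i$ are pairwise disjoint, and points taken from different
sets are linearly independent. Two proportional points of the same set
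coincide.
\item The extreme points of all the $C_i$ together form a linearly independent
set.
\item If $x\notin C_i$, then $e=P_ix$ is an extreme point of $C_i$, and
$P_i^{-1}(e)$ is the ray from $e$ through $x$.
\end{itemize}
We begin with two sets.

\begin{theorem}[two projections]\label{t:two}
Let $m=2$, and let the weights be arbitrary.
\begin{enumerate}
\item If $(C_1,C_2)$ is in general position, then $\ran T$ contains no
segment.
\item If $C_1,C_2\in\KK$ are disjoint and $\aff C_1$ is dense in $X$, then
$\ran T$ contains three collinear points.
\end{enumerate}
Both conclusions hold for a typical pair.
\end{theorem}

\begin{proof}
(i): Suppose that $t\mapsto Tx_t$ is affine and nonconstant on $[0,1]$. As
$Y_1\cap Y_2=\{0\}$, both $c_t=P_1x_t$ and $d_t=P_2x_t$ are affine in $t$. By
symmetry, assume that $c_0\ne c_1$. For $0<t<1$, the point $c_t$ is not
extreme in $C_1$, so $x_t=c_t\notin C_2$. Hence $d_t$ is extreme in $C_2$,
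which forces $d_t$ to be a constant $d$. The distinct points $c_{1/3}$ and
$c_{2/3}$ then lie on one ray from $d$. Thus $d\in Y_1\cap C_2$, which is
impossible.

(ii): By Schauder's theorem, the continuous self-map
$\frac12P_1P_2+\frac12P_1(2\Id-P_2)$ of $C_1$ has a fixed point $c$. Let
$d=P_2c$. The three points $d$, $c$ and $2c-d$ all project to $d$ on $C_2$, so
\[
Tc=\tfrac12Td+\tfrac12T(2c-d).
\]
If $Td=T(2c-d)$, then $P_1d=P_1(2c-d)=c$, and so $\pm(c-d)\in N_{C_1}(c)$.
Density of $\aff C_1$ gives $c=d$, contrary to disjointness.

A smooth set lies in no closed hyperplane. Hence the last assertion follows
from Proposition~\ref{p:gp}.
\end{proof}

A linear relation among values of $T$ can involve cancellation because several
points have the same projection onto some $C_i$. We record these coincidences
in a graph. Until Theorem~\ref{t:main}, let $m\ge3$, let $(C_i)_{i\in I}$ be
in general position, and let $S\subseteq X$ be finite and nonempty.

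\begin{definition}[projection graph]
The bipartite graph $G$ has two kinds of vertices: the \emph{points} $x\in S$,
and the \emph{feet}, which are the elements of
$\{P_ix\mid i\in I,\ x\in S\smallsetminus C_i\}$. A point and a foot are
different vertices even if they are equal as vectors. The point $x$ is joined
to the foot $P_ix$ whenever $x\notin C_i$. A foot in $C_i$ has \emph{color}
$i$. A point is \emph{inner} if it belongs to some $C_i$.
\end{definition}

The feet adjacent to a point have different colors. An inner point has degree
$m-1$, and every other point has degree $m$. Paths in $G$ have no repeated
vertices.

\begin{lemma}\label{l:path}
Let $x_0,e_1,x_1,\dots,e_q,x_q$ be a path between two points of $G$, or a
cycle with $x_q=x_0$. Then
\begin{equation}\label{e:path}
x_q=sx_0+\sum_{l=1}^qb_le_l,\quad\text{where $s>0$ and every $b_l\ne0$.}
\end{equation}
Moreover, every point on a cycle is a linear combination of the feet of that
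cycle with all coefficients nonzero.
\end{lemma}

\begin{proof}
The points $x_{l-1}$ and $x_l$ are distinct and lie on the same open ray from
$e_l$. Hence $x_l=s_lx_{l-1}+(1-s_l)e_l$ with $s_l>0$ and $s_l\ne1$. Iterating
gives \eqref{e:path}. For a cycle we obtain $(1-s)x_0=\sum_lb_le_l$. The right
side is nonzero because the feet are linearly independent, so $s\ne1$.
\end{proof}

For an inner point $y\in C_i$, delete all feet of color $i$ from $G$, and let
$\Gamma_y$ be the connected component of $y$ in the remaining graph.

\begin{lemma}\label{l:tree}
The graph $\Gamma_y$ is a tree, and $y$ is its only inner point.
\end{lemma}

\begin{proof}
Let $W=\sum_{j\ne i}Y_j$, so that $y\notin W$. By \eqref{e:path}, every point
of $\Gamma_y$ lies in $sy+W$ for some $s>0$, and hence outside $W$. A point on
a cycle of $\Gamma_y$ would lie in $W$ by Lemma~\ref{l:path}, and so would a
point of $C_j$ with $j\ne i$. Neither can therefore occur. Finally, a path in
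$\Gamma_y$ from $y$ to another point $y'\in C_i$ would give
$\sum_lb_le_l=y'-sy\in W\cap Y_i=\{0\}$. This contradicts the linear
independence of the feet.
\end{proof}

Removing $y\in C_i$ from $\Gamma_y$ leaves $m-1$ disjoint trees, which we call
the \emph{branches} of $y$. For $j\ne i$, let $B(y,j)$ be the branch containing
the foot $P_jy$.

\begin{lemma}\label{l:private}
Every inner point $y$ has a branch that is disjoint from $\Gamma_{y'}$ for all
inner points $y'\ne y$.
\end{lemma}

\begin{proof}
Let $y\in C_i$. If $P_iP_jy=y$ held for two indices $j\ne i$, then $y$ and the
two points $P_jy$ would lie on one ray from $y$. This is impossible, because
these three vectors are linearly independent. Since $m\ge3$, we can thus fix
$j\ne i$ with
\begin{equation}\label{e:good}
P_iP_jy\ne y.
\end{equation}

Suppose that $B(y,j)$ meets $\Gamma_{y'}$, where $y'\in C_k$ and $y'\ne y$.
If $k=i$, then $\Gamma_y=\Gamma_{y'}$, contrary to Lemma~\ref{l:tree}. So
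$k\ne i$. Follow the path in $\Gamma_y$ from $y$ towards a common vertex of
$B(y,j)$ and $\Gamma_{y'}$ until it first meets $\Gamma_{y'}$, and continue in
$\Gamma_{y'}$ to $y'$. This produces a path $y,e_1,x_1,\dots,e_q,y'$ in $G$
with $e_1=P_jy$. Its feet consist of an initial block without color $i$,
followed by a block without color $k$.

By \eqref{e:path}, $y'=sy+\sum_lb_le_l$. The sum of the spaces $Y_1,\dots,Y_m$
is direct and the feet are linearly independent, so every $e_l$ has color $i$
or $k$. The first block therefore has color $k$, and the second has color $i$.
Consecutive feet have different colors, $e_1$ does not have color $i$, and
$e_q$ does not have color $k$. It follows that $q=2$, $j=k$ and $e_2=P_iy'$.

Comparing components in $Y_k$ and $Y_i$ gives $y'=b_1e_1$ and $sy=-b_2e_2$.
Hence $y'=e_1$ and $y=e_2$ as vectors. But then $P_iP_jy=P_iy'=y$, which
contradicts \eqref{e:good}.
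\end{proof}

We can now prove the main result.

\begin{theorem}[three or more projections]\label{t:main}
Suppose that $\dim X=\infty$ and $m\ge3$. Let $(C_i)_{i\in I}$ be in general
position, as a typical member of $\KK^m$ is. Then, for all weights,
$T=\sum_{i\in I}\lambda_iP_i$ is injective, and $\ran T$ is a linearly
independent dense subset of $\sum_{i\in I}\lambda_iC_i$.
\end{theorem}

\begin{proof}
General position is typical by Proposition~\ref{p:gp}, and density is
Fact~\ref{f:dense}. For injectivity and linear independence, we must rule out
a relation
\[
\sum_{x\in S}\alpha(x)Tx=0
\]
in which $S\subseteq X$ is finite and nonempty and every $\alpha(x)$ is
nonzero. Suppose that such a relation holds. Since the sum of the $Y_i$ is
direct, $\sum_{x\in S}\alpha(x)P_ix=0$ for every $i\in I$.

Let $G$ be the projection graph of $S$, and let $S_0$ be the set of inner
points. For a foot $e$, let $\beta(e)$ be the sum of $\alpha(x)$ over the
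points $x$ adjacent to $e$. Adding the $m$ relations gives
$\sum_e\beta(e)e=-\sum_{y\in S_0}\alpha(y)y$. By \eqref{e:tv},
\begin{equation}\label{e:upper}
\sum_e|\beta(e)|\le\sum_{y\in S_0}|\alpha(y)|.
\end{equation}

\emph{Case 1: $S_0\ne\varnothing$.}
Let $B$ be a branch of $y\in S_0$, and root the tree $\Gamma_y$ at $y$. If $e$
is a foot in $B$, then all its neighbors in $G$ belong to $\Gamma_y$. One of
them is its parent $\pi(e)$, and the others are its children. Thus
\[
|\beta(e)|\ge|\alpha(\pi(e))|-\sum_{x\text{ child of }e}|\alpha(x)|.
\]
By Lemma~\ref{l:tree}, no point of $B$ is inner. Each point of $B$ is
therefore the child of one foot of $B$ and the parent of $m-2$ feet of $B$.
Summing over the feet of $B$, we obtain
\begin{equation}\label{e:branch}
\sum_{\text{feet }e\in B}|\beta(e)|
\ge|\alpha(y)|+(m-3)\sum_{\text{points }x\in B}|\alpha(x)|\ge|\alpha(y)|.
\end{equation}
For each $y\in S_0$, select one branch as in Lemma~\ref{l:private}. Fix
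$y_0\in S_0$. Since $m-1\ge2$, we can also take a second branch of $y_0$. By
Lemma~\ref{l:private}, all these branches are pairwise disjoint. Hence
\eqref{e:branch} yields
\[
\sum_e|\beta(e)|\ge|\alpha(y_0)|+\sum_{y\in S_0}|\alpha(y)|,
\]
which contradicts \eqref{e:upper}.

\emph{Case 2: $S_0=\varnothing$.}
By \eqref{e:upper}, every $\beta(e)$ is zero, so every foot has degree at
least $2$. For $j\in\{2,3\}$, let $G_j$ be the subgraph induced by all points
and the feet of colors $1$ and $j$. All its vertices have degree at least $2$,
so each of its components contains a cycle.

Let $x$ be a point on a cycle of $G_2$. That cycle has a foot of color $2$. By
Lemma~\ref{l:path}, $x$ lies in $Y_1+Y_2$ and has a nonzero component in
$Y_2$. On the other hand, the component of $x$ in $G_3$ contains a cycle,
whose points lie in $Y_1+Y_3$. Applying \eqref{e:path} to a path in $G_3$ from
one of these points to $x$ gives $x\in Y_1+Y_3$. This contradicts the
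directness of $Y_1+Y_2+Y_3$.
\end{proof}

\begin{remark}
By Theorem~\ref{t:two}(ii), the conclusion of Theorem~\ref{t:main} fails for
every pair in general position. The hypothesis $m\ge3$ is thus sharp. We do
not know whether some exceptional pair, not covered by
Theorem~\ref{t:two}(ii), has an infinite linearly independent range.
\end{remark}

\begin{remark}[generalized interiors]
The quasi-relative interior of Borwein and Lewis \cite{BL} is the usual
substitute for $\reli C$ in infinite dimension. It is convex and dense in $C$.
For $m\ge2$ and a typical family, Theorems~\ref{t:two} and~\ref{t:main} show
that neither it nor any other convex set with two points can take the place
of $\reli C$ in Fact~\ref{f:BMW}.
\end{remark}

Our last statement should be compared with the domain and range formulas for
the resolvent average in \cite[Corollary~4.14]{BMW} and
\cite[Theorem~2.11]{BBMW}.

\begin{corollary}[resolvent average]
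Under the assumptions of Theorem~\ref{t:main}, let $A$ be the resolvent
average of the normal cone operators $N_{C_i}$, and let $B$ be that of their
inverses. Then $\dom A=\ran B$ is a linearly independent dense subset of the
compact convex set $\sum_{i\in I}\lambda_i\dom N_{C_i}$.
\end{corollary}

\begin{proof}
The resolvents of $A$ and $B$ are $T$ and $\Id-T$, respectively. Hence
$B=A^{-1}$ and $\dom A=\ran T$. Now apply Theorem~\ref{t:main}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BBMW} S.~Bartz, H.H.~Bauschke, S.M.~Moffat, and X.~Wang, The resolvent
average of monotone operators: dominant and recessive properties,
\emph{SIAM J. Optim.} 26 (2016), 602--634. Numbering as in arXiv:1505.02718.

\bibitem{BBW} H.H.~Bauschke, M.N.~Bui, and X.~Wang, On sums and convex
combinations of projectors onto convex sets, \emph{J. Approx. Theory} 242
(2019), 31--57.

\bibitem{BC} H.H.~Bauschke and P.L.~Combettes, \emph{Convex Analysis and
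Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BMW} H.H.~Bauschke, S.M.~Moffat, and X.~Wang, Near equality, near
convexity, sums of maximally monotone operators, and averages of firmly
nonexpansive mappings, \emph{Math. Program.} 139 (2013), 55--70. Numbering as
in arXiv:1105.0029.

\bibitem{BL} J.M.~Borwein and A.S.~Lewis, Partially finite convex programming,
Part~I: Quasi relative interiors and duality theory, \emph{Math. Program.} 57
(1992), 15--48.

\bibitem{BH} H.~Br\'ezis and A.~Haraux, Image d'une somme d'op\'erateurs
monotones et applications, \emph{Israel J. Math.} 23 (1976), 165--186.

\bibitem{KLMW} V.~Kadets, G.~L\'opez, M.~Mart\'{\i}n, and D.~Werner, Equivalent
norms with an extremely nonlineable set of norm attaining functionals,
\emph{J. Inst. Math. Jussieu} 19 (2020), 259--279.

\bibitem{Klee} V.~Klee, Some new results on smoothness and rotundity in normed
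linear spaces, \emph{Math. Ann.} 139 (1959), 51--63.

\bibitem{Mar} M.~Mart\'{\i}n, A Banach space whose set of norm-attaining
functionals is algebraically trivial, \emph{J. Funct. Anal.} 288 (2025).

\bibitem{Minty} G.J.~Minty, On the maximal domain of a ``monotone'' function,
\emph{Michigan Math. J.} 8 (1961), 135--137.

\bibitem{MMW} S.M.~Moffat, W.M.~Moursi, and X.~Wang, Nearly convex sets: fine
properties and domains or ranges of subdifferentials of convex functions,
\emph{Math. Program.} 160 (2016), 193--223.

\bibitem{Pen} T.~Pennanen, On the range of monotone composite mappings,
\emph{J. Nonlinear Convex Anal.} 2 (2001), 193--202.

\bibitem{Phelps} R.R.~Phelps, \emph{Lectures on Choquet's Theorem}, 2nd ed.,
Springer, 2001.

\bibitem{Pou} E.T.~Poulsen, A simplex with dense extreme points,
\emph{Ann. Inst. Fourier} 11 (1961), 83--87.

\bibitem{Read} C.J.~Read, Banach spaces with no proximinal subspaces of
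codimension~2, \emph{Israel J. Math.} 223 (2018), 493--504.

\bibitem{Rm} M.~Rmoutil, Norm-attaining functionals need not contain
2-dimensional subspaces, \emph{J. Funct. Anal.} 272 (2017), 918--928.

\bibitem{Rock} R.T.~Rockafellar, On the virtual convexity of the domain and
range of a nonlinear maximal monotone operator, \emph{Math. Ann.} 185 (1970),
81--90.

\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory},
2nd ed., Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
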